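# A Short Proof of the Binomial Smoothing Guarantee in Supply Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retailer that smooths its orders makes them easier for its manufacturer to forecast, and pays for this with a more volatile inventory. Caldentey, Giloni, Hurvich, Talwai and Zhang (2026) showed that, under i.i.d. Gaussian demand, the best Binomial Smoothing policy costs at most $1/\sqrt{\log 2}$ times the optimum over admissible linear policies, for every weighting of the two firms' costs. Their proof rests on an earlier exact solution of an infinite-dimensional optimization problem.

We give a short, self-contained proof with the same constant that does not solve this problem. The lower bound comes from the Poisson–Jensen inequality and $u\le e^u-1$. The exact inventory variance of a binomial policy comes from the expected minimum of two binomial variables. We also recover the guarantee for stationary Gaussian demand whose transfer function $\psi$ is bounded and bounded away from zero on the unit circle, with the same additional factor $\sup|\psi|/\inf|\psi|$.

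**Key words:** order smoothing; approximation guarantee; forecast error; Poisson–Jensen inequality.

## 1. Introduction

A manufacturer that sees only a retailer's orders must plan production from forecasts of those orders. The retailer can improve these forecasts by replenishing each unit of demand gradually, but its own inventory then absorbs the delay. When the manufacturer's cost carries enough weight, the known $\varepsilon$-optimal rules have infinite memory and oscillating coefficients.

Caldentey et al. (2026) proposed Binomial Smoothing as a practical substitute. Their main theorem (Theorem 2) concerns i.i.d. Gaussian demand. It evaluates each binomial policy in closed form and shows that the best one is within a factor $1/\sqrt{\log 2}\approx1.201$ of the optimal cost over admissible linear policies. The proof obtains the closed form by a residue calculation. It then imports the optimal cost from Caldentey et al. (2025) and compares the two costs in two parameter regimes. Most of the difficulty lies in the imported result.

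This raises a question: *can the guarantee be proved without finding the optimal cost?* We show that it can, in three steps. First, we bound the inventory variance of an arbitrary admissible policy from below in terms of its forecast error. Second, we compute the inventory variance of a binomial policy by coin tossing. Third, we round the forecast error of the arbitrary policy down to a power of two and compare.

Section 2 discusses earlier work, and Section 3 outlines the argument. Section 4 sets up the model, Section 5 states the lower bound, and Section 6 states the guarantee. Section 7 concludes. Appendix A contains the complete proofs.

## 2. Related Literature

Three lines of work bear on the argument.

**(a) Exact optimal policies.** Caldentey et al. (2025) determine the optimal cost under i.i.d. demand, using inner–outer factorization and outer policies that converge to a function with a singular inner factor. Talwai et al. (2026) relate inventory variance and forecast error to the group delays of these factors. Wen et al. (2026) obtain exact inventory–forecast frontiers for MA(1) and AR(1) demand. They report that their analysis of minimizing sequences also removes a square-summability assumption that the 2025 paper places on the logarithm of the outer factor.

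Our lower bound is not new as a statement. Its boundary curve $(\sigma_I^2,\sigma_M)=((5+2\gamma)/4,\,e^{-\gamma}/2)$ appears in the optimal cost of Caldentey et al. (2025). The factor $(1+z)/2$ in their policies also suggests the weight used in our proof.

**(b) Binomial Smoothing.** The policy class and the guarantee are due to Caldentey et al. (2026), and three of our steps have antecedents in that paper. The proof of their Proposition 1 writes inventory variance as a sum of squared tails. The proof of their Proposition 3 evaluates a policy at an interior point of the disk and applies Harnack's inequality, which gives a qualitative trade-off. Our rounding step parallels their choice of smoothing horizon and uses the same estimate $\log2\le5/7$. The binomial sum that we evaluate is de Moivre's mean absolute deviation; see Diaconis and Zabell (1991).

**(c) Local Dirichlet integrals.** Under i.i.d. demand, the inventory variance of a policy $\varphi$ is the local Dirichlet integral of $z\varphi(z)$ at $1$. Richter and Sundberg (1991), extending Carleson (1960), give a formula for such integrals that involves the function $x-1-\log x$. We borrow from that theory the idea of integrating this function against a Poisson kernel and approaching the boundary. We do not use the formula itself.

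**Summary of Contributions and Positioning.** The contribution is the proof. One chain of inequalities, display (A3), replaces the exact solution of the optimization problem. It treats invertible and noninvertible policies together and assumes nothing beyond admissibility. We do not factor policies, construct optimizers, compute residues, or distinguish cost regimes.

## 3. An Overview of Main Results

Let demand be i.i.d. Gaussian with unit variance. Write $\sigma_I$ for the standard deviation of the retailer's inventory and $\sigma_M$ for the manufacturer's root mean squared forecast error. The guarantee follows from two estimates.

**Result 1 (Every policy).** Every admissible policy satisfies $\sigma_I\ge1$ and $\sigma_I^2\ge\frac54-\frac12\log(2\sigma_M)$.

**Result 2 (Binomial policies).** The binomial policy of degree $q\ge1$ has $\sigma_M=2^{-q}$ and $\sigma_I^2\le\frac q2+\frac34$.

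Halving the forecast error adds $\frac12\log2$ to the logarithmic lower bound and $\frac12$ to the binomial upper bound. The ratio of these increments is $1/\log2$. Costs are linear in standard deviations, so the approximation factor is its square root.

## 4. A Two-Tier Supply Chain Model

We use the model of Caldentey et al. (2026). Throughout, $\int$ denotes the average over the unit circle $\mathbb T$, and $\log$ is the natural logarithm. The Hardy space $\mathbb H^2$ consists of the power series with square-summable coefficients.

$\diamond$ **Demand and Orders.** Demand, orders and net inventory satisfy
$$
D_t=d+\sum_{n\ge0}\psi_n\epsilon_{t-n},\qquad O_t=\sum_{n\ge0}\varphi_nD_{t-n},\qquad I_t=I_{t-1}+O_{t-1}-D_t,
$$
where the $\epsilon_t$ are independent standard normal variables. Both $\psi(z)=\sum\psi_nz^n$ and the retailer's policy $\varphi(z)=\sum\varphi_nz^n$ belong to $\mathbb H^2$. The i.i.d. case is $\psi\equiv1$, and in that case we omit $\psi$ from the notation.

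**Assumption 1.** $0<\psi_{\inf}:=\inf_{\mathbb T}|\psi|\le\sup_{\mathbb T}|\psi|=:\psi_{\sup}<\infty$.

$\diamond$ **Performance Measures.** Inventory has transfer function $\psi\,(z\varphi-1)/(1-z)$, and orders have transfer function $\psi\varphi$. The stationary inventory variance and the root mean squared error in forecasting the next order from past orders are therefore
$$
\sigma_I^2(\varphi;\psi)=\int|\psi|^2\left|\frac{1-z\varphi}{1-z}\right|^2,
\qquad
\sigma_M(\varphi;\psi)=\exp\int\log|\psi\varphi|. \tag{1}
$$
The first formula is Parseval's identity. The second is Kolmogorov's prediction formula (Brockwell and Davis 1991, §5.8).

$\diamond$ **The Optimization Problem.** A policy is *admissible* if $\varphi(1)=1$ and $\sigma_I(\varphi;\psi)<\infty$. Under Assumption 1, the set $\mathcal A$ of admissible policies does not depend on $\psi$. For a weight $\kappa>0$, let
$$
\mathcal C(\varphi;\psi;\kappa)=\kappa\,\sigma_I(\varphi;\psi)+\sigma_M(\varphi;\psi),
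\qquad
\mathcal C^*(\psi;\kappa)=\inf_{\varphi\in\mathcal A}\mathcal C(\varphi;\psi;\kappa).
$$
A class $\mathcal A'\subseteq\mathcal A$ is an *$\alpha$-approximation class* if $\inf_{\varphi\in\mathcal A'}\mathcal C(\varphi;\psi;\kappa)\le\alpha\,\mathcal C^*(\psi;\kappa)$ for every $\kappa>0$.

## 5. Preliminaries

### 5.1. The Poisson Kernel

For $0\le r<1$, the kernel $P_r(z)=(1-r^2)/|z-r|^2$ is a probability density on $\mathbb T$, and $P_0=1$. We use two textbook facts about a function $F\in\mathbb H^2$ (Rudin 1987, Chapter 17; Garnett 2007, Chapter II).

- **Poisson's formula:** $F(r)=\int P_rF$.
- **The Poisson–Jensen inequality:** if $F\not\equiv0$, then $\log|F|$ is integrable on $\mathbb T$ and $\log|F(r)|\le\int P_r\log|F|$.

The function $\log(1+z)$ belongs to $\mathbb H^2$, since its coefficients are $\pm1/n$. Taking real parts in Poisson's formula gives
$$
\int P_r\log|1+z|=\log(1+r),\qquad 0\le r<1. \tag{2}
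$$

### 5.2. A Lower Bound

The next proposition is all that we need to know about arbitrary policies.

**Proposition 1.** *Under i.i.d. demand, every $\varphi\in\mathcal A$ satisfies $\sigma_M(\varphi)>0$, $\sigma_I(\varphi)\ge1$, and*
$$
\sigma_I^2(\varphi)\ \ge\ \frac54-\frac12\log\bigl(2\sigma_M(\varphi)\bigr). \tag{3}
$$

To see the idea, note that finite inventory variance keeps $\varphi(r)$ close to $1$ when $r$ is close to $1$. Poisson–Jensen then bounds the $P_r$-average of $\log|\varphi|$ from below. Now split $P_r$ into its minimum value and a nonnegative remainder. The constant part produces $\log\sigma_M$, and the remainder is controlled by $\sigma_I^2$.

## 6. Binomial Smoothing Policies

**Definition 1.** For $q\in\mathbb N_0=\{0,1,2,\dots\}$, the Binomial Smoothing policy of degree $q$ is
$$
\varphi_q^{\rm BN}(z)=\left(\frac{1+z}{2}\right)^q.
$$
We write $\mathcal A^{\rm BN}$ for the class of these policies and put $\alpha^{\rm BN}=1/\sqrt{\log2}$.

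### 6.1. IID Demand

Parts (a) and (c) below together form Theorem 2 of Caldentey et al. (2026). Part (b) is the stronger comparison from which we deduce (c).

**Theorem 1.** *Suppose demand is i.i.d., that is, $\psi\equiv1$.*

*(a) For every $q\in\mathbb N_0$,*
$$
\sigma_I^2(\varphi_q^{\rm BN})=V_q:=\frac{q+2}{2}-\frac{q}{2^{2q+1}}\binom{2q}{q},
\qquad
\sigma_M^2(\varphi_q^{\rm BN})=2^{-2q}.
$$
*Hence, for each $\kappa>0$, the best binomial policy has cost $\min_{q\in\mathbb N_0}\{\kappa\sqrt{V_q}+2^{-q}\}$.*

*(b) For every $\varphi\in\mathcal A$ there is a $q\in\mathbb N_0$ such that*
$$
\sigma_M(\varphi_q^{\rm BN})\le\sigma_M(\varphi)
\qquad\text{and}\qquad
\sigma_I(\varphi_q^{\rm BN})\le\alpha^{\rm BN}\sigma_I(\varphi).
$$

*(c) The class $\mathcal A^{\rm BN}$ is an $\alpha^{\rm BN}$-approximation class.*

By part (b), any admissible rule can be replaced by a binomial rule that does not raise the manufacturer's cost and raises the retailer's cost by less than $20.2\%$. The replacement does not depend on $\kappa$, which is why the guarantee is uniform in $\kappa$.

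### 6.2. Weakly Stationary Demand

The comparison in part (b) passes directly to correlated demand and gives Corollary 6 of Caldentey et al. (2026).

**Corollary 1.** *Under Assumption 1, $\mathcal A^{\rm BN}$ is an $\alpha$-approximation class with $\alpha=\alpha^{\rm BN}\,\psi_{\sup}/\psi_{\inf}$.*

## 7. Concluding Remarks

The Binomial Smoothing guarantee follows from comparing the two firms' costs policy by policy, with no knowledge of the optimal policy or its cost.

The same comparison applies when the manufacturer imposes a cap on its forecast error. The binomial replacement respects every cap that the original policy respects. The factors in Theorem 1 and Corollary 1 therefore also hold, under the same assumptions, for minimizing inventory volatility subject to such a cap. The argument does not identify optimal policies under correlated demand, and we do not claim that the factor $\psi_{\sup}/\psi_{\inf}$ is the best possible.

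## Appendix A. Proofs

**Proof of Proposition 1.** Write $\sigma_I=\sigma_I(\varphi)$ and $\sigma_M=\sigma_M(\varphi)$. For $0<r<1$, put
$$
P=P_r,\qquad c=\frac{1-r}{1+r},\qquad w(z)=\frac{r\,|1+z|^2}{(1+r)^2},\qquad s=|r\varphi(r)|^2.
$$
On $\mathbb T$ we have $|z-r|^2=(1+r)^2(1-w)$, so $(1-w)P=c$. Also $1-w\ge1-|1+z|^2/4=|1-z|^2/4$. Hence
$$
P=c+wP\qquad\text{and}\qquad|1-z|^2P\le4c. \tag{A1}
$$

By Poisson's formula, $z\varphi$ has mean $r\varphi(r)$ under the density $P$. The bias–variance decomposition, together with (A1) and (1), gives
$$
\Bigl(\int P|\varphi|^2-s\Bigr)+|1-r\varphi(r)|^2=\int P\,|1-z\varphi|^2\le4c\,\sigma_I^2. \tag{A2}
$$
The term in parentheses is a variance and so is nonnegative. Since $c\to0$ as $r\uparrow1$, it follows that $s\to1$. From now on take $r$ close enough to $1$ that $s>0$. In particular $\varphi\not\equiv0$, so $\log|\varphi|$ is integrable and $\sigma_M>0$.

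By Cauchy–Schwarz, $\int P|\varphi|^2\ge|\varphi(r)|^2=s/r^2$. Thus (A2) yields $4\sigma_I^2\ge s(1+r)^2/r^2$. Letting $r\uparrow1$ gives $\sigma_I\ge1$.

Now let $u=\log\bigl(|\varphi|^2/(sw)\bigr)$. Since $w(r)=r$, we have $u(r)=-3\log r$. By (2), $\int P\log w=\log w(r)$ and $\int\log w=\log w(0)$. Therefore
$$
\begin{aligned}
-3\log r&\le\int Pu=c\int u+\int wPu
&&\text{by Poisson–Jensen and (A1)}\\
&\le c\int u+\frac1s\int P|\varphi|^2-(1-c)
&&\text{by } u\le e^u-1\text{ and }\textstyle\int wP=1-c\\
&\le c\left(\log\frac{\sigma_M^2}{s\,w(0)}+\frac{4\sigma_I^2}{s}+1\right)
&&\text{by (1) and (A2).}
\end{aligned}\tag{A3}
$$
Divide by $c$ and let $r\uparrow1$. Since $-(\log r)/c\to2$, $s\to1$ and $w(0)\to1/4$, we obtain
$$
6\le\log(4\sigma_M^2)+4\sigma_I^2+1,
$$
which is (3). $\square$

**Proof of Theorem 1.** (a) Formula (2) at $r=0$ gives $\sigma_M(\varphi_q^{\rm BN})=2^{-q}$.

Let $X$ and $Y$ be independent $\mathrm{Binomial}(q,\frac12)$ variables. Then $\varphi_q^{\rm BN}(z)=\mathbb E\,z^X$, so
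$$
\frac{1-z\varphi_q^{\rm BN}(z)}{1-z}=\mathbb E\,(1+z+\dots+z^X)=\sum_{k\ge0}\mathbb P(X\ge k)\,z^k.
$$
By Parseval's identity,
$$
\sigma_I^2(\varphi_q^{\rm BN})=\sum_{k\ge0}\mathbb P(X\ge k)^2=1+\mathbb E\min(X,Y)=1+\frac q2-\mathbb E(X-Y)^+. \tag{A4}
$$
The variable $X+q-Y$ is $\mathrm{Binomial}(2q,\frac12)$. Moreover,
$$
2(k-q)\binom{2q}{k}=k\binom{2q}{k}-(k+1)\binom{2q}{k+1}.
$$
The sum below therefore telescopes:
$$
\mathbb E(X-Y)^+=\frac1{2^{2q}}\sum_{k=q}^{2q}(k-q)\binom{2q}{k}=\frac{q}{2^{2q+1}}\binom{2q}{q}.
$$
This proves $\sigma_I^2(\varphi_q^{\rm BN})=V_q$. The minimum cost over $q$ is attained because $V_q\to\infty$, by (3).

(b) Since $\sigma_M(\varphi)>0$, there is a least $q\in\mathbb N_0$ with $2^{-q}\le\sigma_M(\varphi)$. If $q=0$, then $V_0=1\le\sigma_I^2(\varphi)$ and we are done.

Suppose $q\ge1$. The difference $X-Y$ is symmetric and is odd with probability $\frac12$, so $\mathbb E(X-Y)^+\ge\frac14$. By (A4), $V_q\le\frac q2+\frac34$. Minimality of $q$ gives $2\sigma_M(\varphi)<2^{2-q}$. Using (3) and $\log2\le\frac57$,
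$$
\sigma_I^2(\varphi)\ge\frac54+\frac{q-2}{2}\log2\ge\Bigl(\frac q2+\frac34\Bigr)\log2\ge V_q\log2.
$$

(c) Since $\alpha^{\rm BN}\ge1$, part (b) gives $\mathcal C(\varphi_q^{\rm BN};\kappa)\le\alpha^{\rm BN}\mathcal C(\varphi;\kappa)$ for every $\kappa>0$. Take the infimum over $\varphi\in\mathcal A$. $\square$

**Proof of Corollary 1.** Given $\varphi\in\mathcal A$, choose $q$ as in Theorem 1(b). By (1), passing from i.i.d. demand to $\psi$ multiplies $\sigma_M$ for every policy by the same number, $\exp\int\log|\psi|$. Thus $\sigma_M(\varphi_q^{\rm BN};\psi)\le\sigma_M(\varphi;\psi)$. Also by (1),
$$
\sigma_I(\varphi_q^{\rm BN};\psi)\le\psi_{\sup}\,\sigma_I(\varphi_q^{\rm BN})\le\alpha^{\rm BN}\psi_{\sup}\,\sigma_I(\varphi)\le\alpha^{\rm BN}\frac{\psi_{\sup}}{\psi_{\inf}}\,\sigma_I(\varphi;\psi).
$$
Hence $\mathcal C(\varphi_q^{\rm BN};\psi;\kappa)\le\alpha\,\mathcal C(\varphi;\psi;\kappa)$ for every $\kappa>0$. Take the infimum over $\varphi\in\mathcal A$. $\square$
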